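# The Optimal Numbers of Models and Attacks for Measuring Bayesian Privacy Leakage in Trustworthy Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a protection mechanism in federated learning requires a measurement of privacy leakage. Zhang, Kang, Fan, Chen and Yang measure Bayesian privacy leakage by training $M$ models and attacking each of them $T$ times, but their error analysis covers only a single fixed model. We ask how large $M$ and $T$ must be. We show that the optimal number of models for error $\alpha$ is of order $e^{\xi}/(\alpha\xi)+e^{\xi/2}/\alpha^2$, where $\xi$ is the maximum privacy leakage. This number is independent of the size and dimension of the data space. The existing plug-in estimator needs order $e^\xi/\alpha^2$ models. We also determine the minimax error jointly in $M$, $T$, $\xi$ and the size of the data space. The bounds match up to universal factors, except in one regime where they match up to a constant in an exponent. The main tool is a variance inequality under which arbitrarily overlapping posteriors behave like $e^\xi$ independent symbols. It also gives optimal estimators of mutual information and of the KL divergence between an averaged posterior and its prior.

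## 1 Introduction

Federated learning keeps private data on the clients, yet attacks such as DLG [4] can reconstruct the data from shared updates. Clients therefore distort their updates with a protection mechanism. Distortion costs utility or efficiency, so a client wants the weakest protection that meets its privacy budget. To find it, the client must be able to measure leakage.

Bayesian privacy leakage [2] is the Jensen–Shannon distance between the attacker's prior and its posterior, where the posterior is averaged over the released model. Zhang et al. [1] estimate it by a simulation with two levels. They train $M$ models with independent randomness, run the attack $T$ times against each, and plug the average recovery frequencies into the definition.

Their error analysis takes the distribution of the model to be a point mass, so it says nothing about $M$. However, further attacks on one model cannot reveal the posteriors that other models would induce. This leads to our question: *how many models must be trained, and how often must each be attacked?*

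Two sizes determine the answer. One is the number $N$ of candidate data values. The other is $e^\xi$, which bounds the factor by which one model can change the attacker's belief. In terms of the constant $C_2$ of [1], $e^\xi=\sqrt{1+2C_2}$. Our contributions are as follows.

- We give upper and lower bounds on the minimax error for all $M$ and $T$ (Theorem 4.1). The number of models is governed by $e^\xi$ and does not depend on $N$. Table 1 shows the resulting costs.
- We design an estimator that attains the upper bound (Algorithm 1). Its analysis rests on a variance inequality for mixtures (Theorem 5.1). We also determine the error of the plug-in estimator, which is suboptimal (Theorem 4.4).
- We apply the estimator to parameter tuning, to measurement without knowledge of $C_2$, and to KL divergence and mutual information (Theorems 6.1–6.3).

**Table 1.** Order of the cost of expected error $\alpha$. The last column is for the uniform prior with $\sqrt N\le e^\xi\le N$.

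| Estimator | Models $M$ | Total attack runs $MT$ |
|---|---|---|
| Plug-in [1, 5] | $e^\xi/\alpha^2$ | $N/\alpha^2$ |
| Algorithm 1 (optimal) | $\dfrac{e^\xi}{\alpha\xi}+\dfrac{e^{\xi/2}}{\alpha^2}$ | $\dfrac{N}{\alpha\log N}+\dfrac{\sqrt N}{\alpha^2}$ |

## 2 Related Work

### 2.1 Measuring Bayesian Privacy

The guarantee in [1] requires every posterior probability to be learned with small relative error. Even for one model with a uniform posterior, it asks for order $N\log N/\alpha^4$ runs. A later paper [3] uses the same approach to estimate $\xi$ at a fixed model.

### 2.2 Divergences of Mixtures

The closest statistical work is that of Rubenstein et al. [5]. They estimate an $f$-divergence between a mixture and a known prior from $M$ sampled components with known densities. This is our case $T=\infty$, and their estimator is the plug-in. For the Jensen–Shannon divergence they bound its bias by $O(M^{-1/4})$ or $O(M^{-1/3}\log M)$, under moment conditions weaker than a bounded ratio. To our knowledge, the minimax rate under a bounded ratio has not been determined before.

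### 2.3 Functionals of Discrete Distributions

For i.i.d. samples on $N$ symbols, entropy can be estimated to constant accuracy from order $N/\log N$ samples [6]. The sharp rates are due to [7, 8], and [9, 10] treat divergences. The $\sqrt N$ cost of testing appears in [11, 12]. Sample sizes of the form $N^{1-1/k}$ arise from moment methods in [13, 14]. The papers [15, 16] test the average of several sources from small batches, at a cost that grows with $N$.

We borrow several ideas. Polynomial approximation paired with moment matching goes back to [17]. The orthogonal decomposition of U-statistics is Hoeffding's [18]. Our lower bounds use Paninski's perturbation [11] and Wu and Yang's construction of priors [8], including their change of measure.

The new difficulty is in the upper bound. The estimators of [7–10] are analyzed through independent Poisson counts. Here one model affects the posterior at arbitrarily many data values, with arbitrary correlations.

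## 3 Preliminaries

### 3.1 Notations

We fix one client and omit its index. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. If a distribution has density $\theta$ with respect to a probability measure $q$, its Jensen–Shannon divergence from $q$ is $\int\phi(\theta)\,dq$, where
$$\phi(x)=\tfrac12\Big[x\log x-(1+x)\log\tfrac{1+x}{2}\Big],\qquad \phi'(x)=\tfrac12\log\tfrac{2x}{1+x},\qquad \phi''(x)=\tfrac12\Big[\tfrac1x-\tfrac1{1+x}\Big].$$
We use that $\sqrt{\mathrm{JS}}$ is a metric bounded by $1$ [19], and that [20]
$$\phi(x)\asymp\frac{(x-1)^2}{1+x},\qquad \mathrm{TV}^2\lesssim\mathrm{JS}\lesssim\min\{\mathrm{TV},\chi^2\}.\tag{1}$$

### 3.2 Threat Model

The attacker has a prior $q$ on a measurable data space $\mathcal D$. After seeing a model $w$, it holds a posterior with density
$$u_w(d)=f_{D|W}(d\mid w)/f_D(d)$$
with respect to $q$. The released model $W$ has distribution $P$. The *Bayesian privacy leakage* is
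$$\epsilon_p=\sqrt J,\qquad J=\int\phi(\theta)\,dq,\qquad \theta(d)=\mathbb E\,u_W(d).$$
If $P$ is the unprotected distribution, this is the client's constant $C_{1,k}$ in [1]. If $P$ is a protected distribution, it is the leakage of the mechanism.

**Assumption 3.1.** For all $w$ and $d$ we have $\ell\le u_w(d)\le B$, where $B\ge2$ and $0\le\ell\le1/B$.

Maximum privacy leakage at most $\xi$ corresponds to $B=e^\xi$ and $\ell=e^{-\xi}$. The choice $\ell=0$ allows posteriors to vanish.

### 3.3 Measurement Model

The estimator knows $q$, $\ell$ and $B$. It receives i.i.d. models $W_1,\dots,W_M\sim P$ and has one of two kinds of access to their posteriors.

**Exact posteriors ($T=\infty$).** It observes the functions $\hat u_m=u_{W_m}$. The space $\mathcal D$ is arbitrary.

**Attack runs ($T<\infty$).** The space $\mathcal D$ is finite, and $q(d)\ge1/N$ for all $d$, where $N\ge B$. Each of $T$ runs against $W_m$ returns an independent draw from its posterior. We put
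$$\hat u_m(d)=\frac{\#\{\text{runs against }W_m\text{ that return }d\}}{T\,q(d)}.$$

The minimax error is $\mathcal R=\inf_{\hat\epsilon_p}\sup\mathbb E|\hat\epsilon_p-\epsilon_p|$. The supremum is over all $P$ and all posteriors satisfying Assumption 3.1.

## 4 The Optimal Estimation Error for Privacy Leakage

Define
$$\kappa=\frac{\log N}{\log\big(1+\sqrt{N\log N/(BMT)}\big)}$$
and
$$\rho(\tau)=\min\Big\{1,\ \frac{B^{1/4}}{\sqrt M}+\frac{B}{M\log B}+\frac{N^{1/4}}{\sqrt{MT}}+\frac{B}{\kappa^2}e^{-\tau\kappa\sqrt{\ell/B}}\Big\}.$$
When $T=\infty$, set $\kappa=\infty$ and omit the last two terms.

**Theorem 4.1 (The Minimax Estimation Error).** There are universal constants $\tau_1,\tau_2>0$ such that the following hold for all admissible $M,T,N,B,\ell$.

(a) For every prior, Algorithm 1 satisfies $\mathbb E|\hat\epsilon_p-\epsilon_p|\lesssim\rho(\tau_1)$.

(b) If $q$ is uniform on $N\ge B$ points, or if $T=\infty$ and $q$ is atomless, then $\mathcal R\gtrsim\rho(\tau_2)$.

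The proofs are in Appendices B and C. The bounds agree up to universal factors if $T=\infty$, $\ell=0$ or $\kappa\le B$, and also in the setting of Corollary 4.3. Otherwise they can differ through the constant $\tau$.

To state the consequences, put
$$r(A,n)=\min\Big\{1,\frac{A^{1/4}}{\sqrt n}+\frac{A}{n\log A}\Big\}.$$

**Corollary 4.2 (The Optimal Number of Models).** Let $\xi\ge\log2$, and let $\alpha$ be below a universal constant. With exact posteriors, order
$$\frac{e^\xi}{\alpha\xi}+\frac{e^{\xi/2}}{\alpha^2}$$
models suffice for expected error $\alpha$ under every prior. This many are necessary for the priors of Theorem 4.1(b), however many attacks are run.

**Corollary 4.3 (The Optimal Number of Attacks).** If $q$ is uniform and $\sqrt N\le B\le N$, then $\mathcal R\asymp r(B,M)+r(N,MT)$.

**Remark.** A small $\xi$ also saves attack runs. Fix $\xi$ and $0<\delta<1/2$, and let $MT=N^{1-\delta}$ with $N\to\infty$. Then $\kappa\to2/\delta$. Hence, for small fixed $\alpha$ and enough models, the optimal total number of runs is $N^{1-\Theta(1/\log(1/\alpha))}$, with constants depending on $\xi$.

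**Theorem 4.4 (The Error of the Plug-in Estimator).** Let $\bar u=\frac1M\sum_m\hat u_m$. For the priors of Theorem 4.1(b), the worst-case expected error of $(\int\phi(\bar u)\,dq)^{1/2}$ is of order
$$\min\big\{1,\sqrt{B/M}+\sqrt{N/(MT)}\big\},$$
where the last term is omitted if $T=\infty$.

The proof is in Appendix D.

## 5 An Algorithm for Estimating Privacy Leakage

We replace $\phi$ by a polynomial $\psi(x)=\sum_j\psi_jx^j$ of degree at most $M$. A product of $j$ posteriors from distinct models is unbiased for $\theta^j$. Thus, with $e_j$ the elementary symmetric polynomial,
$$\hat J_\psi=\int\sum_j\psi_j\binom Mj^{-1}e_j\big(\hat u_1(d),\dots,\hat u_M(d)\big)\,dq(d)\tag{2}$$
is unbiased for $\int\psi(\theta)\,dq$. To bound its variance, define
$$S_v(x)=\sum_{j\ge1}\frac{\psi^{(j)}(x)^2(vx)^j}{j!},\qquad v_1=\frac{2eB}{M},\qquad v_2=\frac{2eN}{MT}.$$

**Theorem 5.1 (Variance under Overlapping Posteriors).** For every polynomial $\psi$ of degree at most $M$,
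$$\operatorname{Var}\hat J_\psi\le\frac1B\int S_{v_1}(\theta)\,dq+\frac1N\int S_{v_2}(\theta)\,dq.$$
The second term is absent when $T=\infty$.

The proof is in Appendix A.

**Remark.** The quantity $S_v(x)$ is the variance of the unbiased estimator of $\psi(x)$ from a Poisson count with mean $x/v$. The first term therefore has the form of the variance of an average over $B$ independent symbols, even when $\mathcal D$ is infinite.

We now choose $\psi$. Fix an integer $k\ge\sqrt B$. Let $\mathcal T_k$ be the Chebyshev polynomial, and let $y$ be the decreasing affine map from $I=[\ell/2,4B]$ onto $[-1,1]$. Define the polynomials
$$F(x)=\frac{2B\,[1-\mathcal T_k(1-\frac{x}{2B})]}{k^2x},\qquad Q(x)=F(x)^2\frac{\mathcal T_k(y(x))}{\mathcal T_k(y(0))},\qquad h(x)=\frac{1-Q(x)}x.$$
Here $F(0)=Q(0)=1$, and $h$ approximates $1/x$. Following the formula for $\phi''$, define $\psi$ by
$$\psi''(x)=\tfrac12\big[h(x)-h(x+1)\big],\qquad\psi(1)=\psi'(1)=0.\tag{3}$$

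> **Algorithm 1: Estimate Privacy Leakage**
>
> **Input:** $q,\ell,B$ and $\hat u_1,\dots,\hat u_M$.
>
> 1. Set $k=\lfloor c_*\min\{\sqrt{M\log B},\kappa\}\rfloor$, where $c_*=10^{-5}$.
> 2. If $k^2<B$, return $0$.
> 3. Construct $\psi$ by (3) and compute $\hat J_\psi$ by (2).
> 4. Return $\hat\epsilon_p=\sqrt{\max\{\hat J_\psi,0\}}$.

Given $\psi$, the integrand in (2) takes $O(Mk)$ arithmetic operations per data value.

## 6 Applications of the Estimation Algorithm

The proofs for this section are in Appendix E.

### 6.1 Tuning a Protection Parameter

The tuning rule of [1] uses the surrogate $2C_1-C_2\mathrm{TV}$ in the range $C_2\mathrm{TV}\le C_1$. In that range the surrogate is at least the unprotected leakage $C_1$. Measuring the protected leakage directly allows smaller budgets to be certified.

**Theorem 6.1 (Certified Tuning).** Consider a budget $\epsilon$ and $G$ candidate parameters with known costs, each satisfying Assumption 3.1. Choose $M,T$ so that Algorithm 1 has expected error at most $\alpha/4$. For $0<\delta\le1/2$, there is a rule using $O(\log(G/\delta))$ executions per candidate such that, with probability at least $1-\delta$:

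- any parameter it returns has leakage at most $\epsilon$;
- if some candidate has leakage at most $\epsilon-2\alpha$, it returns a parameter costing no more than that candidate.

### 6.2 Estimation without Knowing $C_2$

The analysis in [1] assumes that $C_2$ is known. Exact posteriors make this unnecessary.

**Theorem 6.2 (Adaptation to Maximum Leakage).** For $T=\infty$, there is an estimator that uses neither $\ell$ nor $B$ and has expected error $\lesssim r(B,M)$ whenever Assumption 3.1 holds.

### 6.3 KL Divergence and Mutual Information

The next two quantities are also targets in [5]. Let $D$ be drawn from the posterior of $W$.

**Theorem 6.3.** Let $T=\infty$, $\ell=0$ and $M\ge CB/\log B$ for a sufficiently large universal $C$. For every prior, both $\int\theta\log\theta\,dq$ and the mutual information of $W$ and $D$ can be estimated with root mean square error
$$\lesssim\frac{B}{M\log B}+\frac{\log B}{\sqrt M}.$$
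For atomless priors this rate is minimax optimal for both.

## 7 Discussion

The lower bound on the number of models holds even if the estimator knows the whole map $w\mapsto u_w$. Both lower bounds also hold if the $MT$ runs are allocated adaptively. Thus, when $\xi$ is large, a cheap measurement requires structural assumptions on the training procedure or on the attack.

Our results have some limits. We have not optimized the constants, and we do not count the cost of evaluating (2) on an infinite space. The lower bounds concern uniform and atomless priors, and other priors can be easier. For finite $T$ with $\ell>0$ and $B<\min\{\kappa,\sqrt N\}$, we do not determine the constant in the exponential term.

## 8 Conclusion

We have quantified the cost of measuring Bayesian privacy leakage by training and attacking models. The maximum leakage sets the number of models, with $e^\xi$ acting as an alphabet size. The size of the data space affects only the number of attack runs. One polynomial estimator handles both costs and improves on the plug-in estimator in each.

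## Appendix A. Analysis for Theorem 5.1

Put $Y_m=\hat u_m-\theta$ and $K(d,d')=\mathbb E[Y_1(d)Y_1(d')]$. We have
$$e_j(\hat u)=\sum_i\binom{M-i}{j-i}\theta^{j-i}e_i(Y),\qquad \binom{M-i}{j-i}\Big/\binom Mj=\binom ji\Big/\binom Mi.$$
Therefore
$$\hat J_\psi=\sum_{i\ge0}\frac{1}{i!\binom Mi}\int\psi^{(i)}(\theta)\,e_i(Y)\,dq.$$
The $Y_m$ are independent and centered, so products over different sets of models are orthogonal. Hence
$$\operatorname{Var}\hat J_\psi=\sum_{i\ge1}\frac1{(i!)^2\binom Mi}\iint\psi^{(i)}(\theta(d))\,\psi^{(i)}(\theta(d'))\,K(d,d')^i\,dq(d)\,dq(d').$$
Now use $|ab|\le(a^2+b^2)/2$, the symmetry of $K$, and $i!\binom Mi\ge(M!)^{i/M}\ge(M/e)^i$. This gives
$$\operatorname{Var}\hat J_\psi\le\sum_{i\ge1}\frac{(e/M)^i}{i!}\int\psi^{(i)}(\theta(d))^2\Big[\int|K(d,d')|^i\,dq(d')\Big]dq(d).\tag{4}$$

Conditioning on $W$ shows that
$$K(d,d')=K_0(d,d')+\mathbf 1_{d=d'}\frac{\theta(d)}{Tq(d)},\qquad K_0(d,d')=\big(1-\tfrac1T\big)\mathbb E[u_W(d)u_W(d')]-\theta(d)\theta(d').$$
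For $T=\infty$ we have $K=K_0$.

The kernel $K_0$ is a difference of two nonnegative terms. Each is at most $B\theta(d)$. Each has integral at most $\theta(d)$ in $d'$, because posteriors have total mass one. Thus $|K_0|\le B\theta(d)$ and $\int|K_0|\,dq(d')\le2\theta(d)$. Writing $\theta=\theta(d)$ and using $q(d)\ge1/N$,
$$\int|K|^i\,dq(d')\le2^{i-1}\Big[2\theta(B\theta)^{i-1}+q(d)\Big(\frac{\theta}{Tq(d)}\Big)^i\Big]\le\frac{(2B\theta)^i}{B}+\frac{(2N\theta/T)^i}{N}.$$
Substituting this in (4) proves the theorem. ∎

## Appendix B. Analysis for Theorem 4.1(a)

We use two classical inequalities [21, Chapter 4]. Let $p$ have degree at most $n$ and satisfy $|p|\le1$ on $[-1,1]$.

- *Markov:* $|p'|\le n^2$ on $[-1,1]$.
- *Bernstein:* $|p|\le(a+b)^n$ on the ellipse with foci $\pm1$ and semi-axes $a\ge b$.

Set
$$\eta=B/k^2\le1,\qquad \omega=\big(1+\sqrt{\ell/(2B)}\big)^{-k}\le e^{-k\sqrt{\ell/B}/3}.$$
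For $x=4B\sin^2t$ we have $F(x)=\sin^2(kt)/(k^2\sin^2t)$. Hence $0\le F\le\min\{1,4\eta/x\}$ on $[0,4B]$. Also,
$$\mathcal T_k(y(0))\ge\tfrac12\big(y(0)+\sqrt{y(0)^2-1}\big)^k\ge\frac1{2\omega}.$$
Since $\deg Q\le3k-2$, we obtain
$$|Q|\le1\ \text{ and }\ |h|\le5/\eta\ \text{ on }[0,4B],\qquad |Q(x)|\le2\omega\min\{1,4\eta/x\}^2\ \text{ on }I.\tag{5}$$
The bound on $h$ follows from the mean value theorem and Markov's inequality for $Q$.

### B.1 Bounding the Bias

**Lemma B.1.** On $[\ell,B]$ we have $|\psi-\phi|\lesssim\omega\eta\,\phi$ and $x\psi'(x)^2\lesssim\phi(x)$.

*Proof.* By continuity we may take $x>0$. By (3) and (5),
$$|\psi''(x)-\phi''(x)|=\tfrac12\Big|\frac{Q(x)}x-\frac{Q(x+1)}{x+1}\Big|\le\frac{2\omega}{x}\min\{1,4\eta/x\}^2.\tag{6}$$
We integrate twice from $1$. For $x\le1$, the inequality $(t-x)/t\le1-x$ on $[x,1]$ gives
$$|\psi(x)-\phi(x)|\le2\omega(1-x)\int_x^1\min\{1,4\eta/t\}^2dt\le16\omega\eta(1-x)^2.$$
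The last step holds because the integrand is nonincreasing and has integral at most $8\eta$ over $[0,1]$. For $x\ge1$,
$$|\psi(x)-\phi(x)|\le32\omega\eta^2\int_1^x\frac{x-t}{t^3}\,dt=16\omega\eta^2\frac{(x-1)^2}{x}.$$
The first claim now follows from (1).

Inequality (6) also gives $|\psi''|\lesssim\phi''$, so $|\psi'|\lesssim|\phi'|$. The ratio $x\phi'(x)^2/\phi(x)$ is bounded, because it has finite limits at $0$, $1$ and $\infty$. ∎

### B.2 Bounding the Higher Derivatives

Put $\Gamma(v)=(1+96kv/B)^{12k}$. Note that $\Gamma(v)\ge v/\eta\ge v$.

**Lemma B.2.** Let $v>0$, and let $x\in[\ell,2B]$ be positive. With $E(x)=\omega\min\{1,\eta/x\}$,
$$V(x):=x^2\sum_{j\ge0}\frac{h^{(j)}(x)^2(vx)^j}{j!}\lesssim1+\Gamma(v)E(x)^2.$$

*Proof.* We first bound the growth of a polynomial off the real line. Let $z_0\in(-1,1)$ and $z=a\cos t+ib\sin t$, with $a^2=1+b^2$. Then
$$|z-z_0|^2=(\cos t-az_0)^2+b^2(1-z_0^2).$$
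Hence $a+b\le1+2b\le1+2|z-z_0|/\sqrt{1-z_0^2}$. Rescale Bernstein's inequality to $I$ and use $(x-\ell/2)(4B-x)\ge Bx$. For $\deg p\le3k$ and $\zeta\in\mathbb C$, this gives
$$|p(x+\zeta)|\le G\sup_I|p|,\qquad G=\big(1+2|\zeta|/\sqrt{Bx}\big)^{3k}.$$
Write $z=x+\zeta$. By (5),
$$|Q(z)|\le2\omega G,\qquad |zQ(z)|\le8\omega\eta G,\qquad |h(z)|\le5G/\eta.$$

*Case 1: $|\zeta|\le x/2$.* Then $|z|\ge x/2$, so $x|h(z)|\le2+2|Q(z)|\le2+32E(x)G$.

*Case 2: $|\zeta|>x/2$.* Then $G\ge(1+\sqrt{x/B})^{3k}$. This implies both $G\ge1/\omega$ and $G\ge(1+\sqrt{x/\eta})^3$. Consequently
$$\frac{x/\eta}{E(x)}\le\frac{(1+\sqrt{x/\eta})^4}{\omega}\le G^3,$$
and so $x|h(z)|\le5E(x)G^4$.

In both cases $x|h(x+\zeta)|\le2+32E(x)G^4$.

Now take $\zeta=\sqrt{vx}\,Z$, where $Z$ is a standard complex Gaussian. Since $\mathbb EZ^i\bar Z^j=j!\,\mathbf 1_{i=j}$, Taylor expansion gives $V(x)=x^2\,\mathbb E|h(x+\zeta)|^2$. By Cauchy–Schwarz,
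$$\big(1+2\sqrt{v/B}\,|Z|\big)^2\le\Big(1+\frac{96kv}B\Big)\Big(1+\frac{|Z|^2}{24k}\Big).$$
Thus $\mathbb EG^8\le\Gamma(v)\,\mathbb Ee^{|Z|^2/2}=2\Gamma(v)$, which proves the lemma. ∎

By (3), the terms with $j\ge2$ in $S_v(x)$ sum to at most $v^2[V(x)+V(x+1)]$. Moreover,
$$E(x+1)^2\le E(x)^2\lesssim\phi(x)+\omega^2\eta^2,$$
because $\phi\gtrsim1$ on $[0,1/2]$. Together with Lemma B.1 and $S_v(0)=0$, this gives
$$S_v(x)\lesssim v\phi(x)+v^2+v^2\Gamma(v)\big[\phi(x)+\omega^2\eta^2\big]\qquad(\ell\le x\le B).\tag{7}$$

### B.3 Completing the Proof

Suppose first that $k^2<B$. Then $\min\{\sqrt{M\log B},\kappa\}\le2\sqrt B/c_*$. So the second or fourth term of $\rho$ is bounded below by a universal constant, and returning $0$ suffices.

Now let $k^2\ge B$. Then $k^2\le c_*^2M\log B\le2c_*^2Mk$, so $\deg\psi\le3k\le M$. We also have
$$\Gamma(v_1)\le\exp(2304e\,k^2/M)\le B^{1/4}.$$
For finite $T$, put $s=\sqrt{N\log N/(BMT)}$. Since $k\le\kappa$,
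$$\frac{kN}{BMT}\le\frac{s^2}{\log(1+s)}\le s(1+s).$$
Bernoulli's inequality and $k\le c_*\kappa$ then give
$$\Gamma(v_2)\le\Big(1+\frac{kN}{BMT}\Big)^{2304ek}\le(1+s)^{4608ek}\le N^{1/4}.$$

Let $(A,v)$ be $(B,v_1)$ or $(N,v_2)$, and set $t_A=v/\sqrt A$. Then $t_A\Gamma(v)\le\Gamma(v)^2/\sqrt A\le1$. By (7),
$$\frac1A\int S_v(\theta)\,dq\lesssim t_A\big(J+t_A+\omega^2\eta^2\big).$$
Put $\bar r=B^{1/4}/\sqrt M+N^{1/4}/\sqrt{MT}+\omega\eta$. Theorem 5.1, Lemma B.1 and $J\le1$ yield
$$\mathbb E|\hat J_\psi-J|\lesssim\bar r\sqrt J+\bar r^2.$$
Also,
$$|\hat\epsilon_p-\sqrt J|\le\min\big\{|\hat J_\psi-J|^{1/2},\ |\hat J_\psi-J|/\sqrt J\big\}.$$
Use the first bound when $J\le\bar r^2$ and the second otherwise. In both cases $\mathbb E|\hat\epsilon_p-\epsilon_p|\lesssim\bar r$.

Finally, $k\ge\frac{c_*}2\min\{\sqrt{M\log B},\kappa\}$. Hence $\omega\eta$ is at most a constant times the second or fourth term of $\rho(\tau_1)$, with $\tau_1=c_*/6$. Since $t_A\le1$ and $\omega\eta\le1$, we also have $\bar r\lesssim1$. Thus $\bar r\lesssim\rho(\tau_1)$. ∎

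## Appendix C. Analysis for Theorem 4.1(b) and Its Corollaries

For $0\le\ell\le1/2$, put
$$\phi_\ell(x)=\phi(\ell+(1-\ell)x),\qquad g(x)=\frac{\phi_\ell(x)-\phi_\ell(0)}x=\int_0^1\phi_\ell'(yx)\,dy.$$
The formula for $\phi'$ gives $|\phi_\ell'(x)|\le1+\log^+(1/x)$. Hence
$$x|\phi_\ell'(x)|\le1+x,\qquad |g(x)|\le2+\log^+(1/x).\tag{8}$$

### C.1 Matching Moments

**Lemma C.1.** Let $\ell\le\lambda\le1/2$, $0<a\le\lambda$, $k\ge1$ and $0<R\le ak^2$. There are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[a,2a+R]$, with mean $a$ and the same first $k$ moments, such that
$$\int\phi_\ell\,d(\nu_1-\nu_0)\gtrsim a\sqrt{a/\lambda}\;e^{-13k\sqrt{\lambda/R}}.$$

*Proof.* Put $\Omega(t)=\frac12\min\{((1-\ell)t-\ell)_+,1\}$. Integration by parts verifies that $\phi_\ell''(x)=\int_0^\infty2\Omega(t)(x+t)^{-3}dt$. Since $\int_0^12y(yx+t)^{-3}dy=1/(t(x+t)^2)$, it follows that
$$g(x)=\text{const}-\int_0^\infty\frac{\Omega(t)}{t(x+t)}\,dt.\tag{9}$$

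For $0\le j\le k$, let $x_j=2a+R\sin^2(j\pi/(2k))$. Let $\Lambda p=\sum_j(-1)^j\delta_jp(x_j)$, where $\delta_0=\delta_k=1/2$ and $\delta_j=1$ otherwise. Comparing residues gives
$$\sum_{j=0}^k\frac{(-1)^j\delta_j}{z-\cos(j\pi/k)}=\frac{k^2}{(z^2-1)\mathcal T_k'(z)}.$$
The right side is $O(z^{-k-1})$ at infinity, so $\Lambda$ annihilates polynomials of degree below $k$. Taking $z=\cosh\vartheta$ with $\sinh^2(\vartheta/2)=(2a+t)/R$ gives
$$\Lambda\frac1{x+t}=\frac{2k}{R\sinh\vartheta\,\sinh k\vartheta}.$$

Define a signed measure $\sigma$ on $\{a,x_0,\dots,x_k\}$ by
$$\int p\,d\sigma=a\,\Lambda\Big(\frac{p(x)-p(a)}{x-a}\Big).$$
It annihilates polynomials of degree at most $k$. Its positive and negative parts therefore have a common mass $m_0$. Using $\sin(j\pi/(2k))\ge j/k$,
$$m_0\le\sum_j\frac a{x_j-a}\le1+\frac\pi2k\sqrt{a/R}\le3k\sqrt{a/R}.$$
By (9),
$$\int g\,d\sigma=\int_0^\infty\frac{\Omega(t)}t\cdot\frac a{a+t}\cdot\frac{2k}{R\sinh\vartheta\,\sinh k\vartheta}\,dt.$$
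The integrand is nonnegative. On $[4\lambda,8\lambda]$ we have $\Omega(t)/t\ge1/8$, $a+t\le9\lambda$ and $\vartheta\le2\sqrt{10\lambda/R}$. Since $\sinh\vartheta\sinh k\vartheta\le\vartheta e^{2k\vartheta}$,
$$\int g\,d\sigma\gtrsim\frac{ak}{\sqrt{R\lambda}}\,e^{-13k\sqrt{\lambda/R}}.$$

Set $\mu_1=\sigma_+/m_0$ and $\mu_0=\sigma_-/m_0$. As in [8], let $\nu_i(dx)=(a/x)\mu_i(dx)$ on $[a,2a+R]$, and place the remaining mass at $0$. Both measures have mean $a$, and their first $k$ moments agree. Finally, $\int\phi_\ell\,d(\nu_1-\nu_0)=(a/m_0)\int g\,d\sigma$. ∎

### C.2 A Lower Bound for One Level of Sampling

**Lemma C.2.** Let $A$ be an integer with $2\le B\le A$. Consider distributions $p$ on $\{1,\dots,A\}$ with $Ap_i\le B$ for all $i$. Let $\mathcal R'$ be the minimax expected error for estimating
$$H(p)=\Big(\frac1A\sum_i\phi_\ell(Ap_i)\Big)^{1/2}$$
from $n$ i.i.d. samples of $p$. Put
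$$L=\log A,\qquad s=\sqrt{\frac{AL}{Bn}},\qquad \beta=\frac{B\log^2(1+s)}{L^2},\qquad b=\min\{\tfrac12,\beta\}.$$
Then, for a universal $\tau_2$:

1. $\mathcal R'\gtrsim\min\{1,A^{1/4}/\sqrt n\}\gtrsim\sqrt b\,A^{-1/4}$.
2. $\mathcal R'\gtrsim b\,e^{-\tau_2\sqrt{\ell/b}}$.
3. If $B\ge\sqrt A$ and $\ell\le A^{-1/2}$, then $\mathcal R'\gtrsim r(A,n)$.

*Proof.* We use Le Cam's argument. Suppose two priors on $p$ place $H$, each with probability at least $0.99$, in two sets at distance $\Delta'$. If the induced sample distributions are within $1/2$ in total variation, then $\mathcal R'\gtrsim\Delta'$.

**Part 1.** Let $\varepsilon=\frac12\min\{1,A^{1/4}/\sqrt n\}$. Following [11], pair the symbols and set $Ap_i=1\pm\varepsilon$ on each pair, with independent random orientations. A leftover symbol keeps mass $1/A$. Then $H\gtrsim\varepsilon$, while $H=0$ for the uniform distribution. The two sample distributions satisfy
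$$1+\chi^2=\mathbb E\Big(1+\frac{2\varepsilon^2}A\sum_{i\le A/2}\varsigma_i\Big)^n\le e^{n^2\varepsilon^4/A}\le e^{1/16},$$
where the $\varsigma_i$ are independent uniform signs. This proves the first inequality. The second follows from $\beta\le Bs^2/L^2=A/(nL)$.

**Part 2.** We fix a small universal $c_0$, set $\tau_2=13/\sqrt{c_0}$, and then fix a large universal $A_0$. By Part 1 we may assume
$$A\ge A_0,\qquad b\ge A^{-1/2},\qquad e^{-\tau_2\sqrt{\ell/b}}\ge A^{-1/4}.\tag{10}$$

*Parameters.* Apply Lemma C.1 with
$$\lambda=\max\{\ell,b\},\qquad a=c_0\lambda,\qquad k=\Big\lceil\frac{2L}{\log(2+s)}\Big\rceil,\qquad R=c_0bk^2.$$
The resulting gap $\Delta=\int\phi_\ell\,d(\nu_1-\nu_0)$ satisfies
$$\Delta\gtrsim\lambda e^{-\tau_2\sqrt{\ell/b}}\ge\lambda A^{-1/4}.\tag{11}$$

We claim that $\lambda\le bk^2$. If $s\le1$, then $k\ge L$, and (10) gives $\ell\le bL^2$. If $s>1$, then $k\ge L/\log(1+s)$, so $\beta k^2\ge B$ and $bk^2\ge1/2$. This proves the claim, so both measures are supported in $[0,3R]$.

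For $A\ge A_0$ we have $2+s\le A$, and hence $k\le3L/\log(2+s)$. Therefore $3R\le27c_0B\le B/2$.

*The priors.* Under hypothesis $j\in\{0,1\}$, draw $U_1,\dots,U_{\lfloor A/4\rfloor}$ independently from $\nu_j$. Give the remaining $U_i$ the common value in $[1,4/3]$ for which $\Sigma=\frac1A\sum_iU_i$ has mean $1$. This value is the same under both hypotheses. Put $p_i=U_i/(A\Sigma)$. Since $\Sigma\ge3/4$, we have $Ap_i\le\frac43\max\{B/2,4/3\}\le B$.

*Separation.* Let $\Phi=\frac1A\sum_i\phi_\ell(U_i)$. Its means under the two hypotheses differ by at least $\Delta/5$. We have $\mathbb EU_1^2\le3Ra\lesssim\lambda^2L^2$. By (8) and (10), $|g|\lesssim L$ on $[a,\infty)$. Thus $\Sigma$ and $\Phi$ have standard deviations $\lesssim\lambda L^2/\sqrt A$. By (11), this is $o(\Delta)$ as $A\to\infty$, uniformly in the other parameters.

Integrating the first bound in (8) along the rescaling from $U$ to $U/\Sigma$ gives
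$$|H(p)^2-\Phi|\le|\log\Sigma|\,(1+\max\{1,\Sigma\}).$$
By Chebyshev's inequality, $H(p)^2$ is therefore within $\Delta/20$ of $\mathbb E\Phi$ with probability at least $0.99$. Since $H\le1$, the corresponding values of $H$ under the two hypotheses are at least $\Delta/20$ apart.

*Indistinguishability.* Given $U$, take independent Poisson counts with means $40nU_i/A$. The random means are at most $\mu=120nR/A$. For small enough $c_0$,
$$\frac{2e\mu}k\le720e\,c_0\frac{\log^2(1+s)}{s^2\log(2+s)}\le\frac1{2+s},$$
because $(2+s)\log^2(1+s)/(s^2\log(2+s))$ is bounded on $(0,\infty)$.

Use the expansion $e^{-x}x^i/i!=\sum_{j\ge i}(-1)^{j-i}\binom ji x^j/j!$. The first $k$ moments agree, so the two distributions of one count differ in total variation by at most
$$\sum_{j>k}\frac{(2\mu)^j}{j!}\le\sum_{j>k}(2+s)^{-j}\le A^{-2}.$$
Hence the distributions of the count vectors differ by at most $1/A$.

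Given $U$, the total count is Poisson with mean at least $30n$. It is at least $n$ with probability at least $0.96$. Listing the counted symbols in random order and keeping the first $n$ then gives an i.i.d. sample from $p$. The two $n$-sample distributions therefore differ by at most $0.08+1/A$. Le Cam's argument and (11) prove Part 2.

**Part 3.** If $s\le1$, then $\beta\ge A/(4nL)$. If $s>1$, then $\beta\ge\sqrt A\,(\log2)^2/L^2\gtrsim1$. So $b\gtrsim\min\{1,A/(nL)\}$. We have $\mathcal R'\gtrsim b$ by Part 1 if $b\le A^{-1/2}$, and by Part 2 otherwise. Combining this with Part 1 proves the claim. ∎

### C.3 Reduction to the Two Levels

**The number of models.** Let $A=\lfloor B\rfloor$. Choose $A$ disjoint cells in $\mathcal D$ with equal prior mass and total mass $\pi_0\ge1/2$. For a uniform prior, use cells of $\lfloor N/A\rfloor$ points. For an atomless prior, use a partition.

The models are $w\in\{1,\dots,A\}$. Let $u_w$ equal $\ell+(1-\ell)A$ on cell $w$, $\ell$ on the other cells, and $1$ elsewhere. These are densities satisfying Assumption 3.1, and $\epsilon_p=\sqrt{\pi_0}\,H(P)$. All observations can be simulated from $M$ samples of $P$. Lemma C.2(3), with ratio bound $A$, gives
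$$\mathcal R\gtrsim r(A,M)\asymp r(B,M).$$

**The number of attacks.** Use a single model with $u(d)=\ell+(1-\ell)Np_d$, where $Np_d\le B$. Then $\epsilon_p=H(p)$, and all attack outputs can be simulated from $MT$ samples of $p$. Apply Lemma C.2(1) and (2) with $A=N$ and $n=MT$. Here $\beta=B/\kappa^2$, so we obtain the last two terms of $\rho(\tau_2)$, each truncated at a constant. This proves Theorem 4.1(b).

Corollary 4.2 follows by solving $r(e^\xi,M)\asymp\alpha$. For Corollary 4.3, the upper bound follows from $B/\kappa^2\le N/(MT\log N)$. The lower bound follows by using Lemma C.2(3) in both reductions. ∎

## Appendix D. Analysis for Theorem 4.4

By the triangle inequality and (1), the mean squared error is at most a constant times
$$\mathbb E\int_{\theta>0}\frac{(\bar u-\theta)^2}\theta\,dq=\frac1M\int_{\theta>0}\frac{K(d,d)}{\theta(d)}\,dq(d)\le\frac{B+N/T}M.$$
The error is also at most $1$.

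For the lower bound, take $P$ or $p$ uniform in the two reductions of Appendix C.3. Then $\epsilon_p=0$. By (1), the estimate is at least a constant times the total variation distance between the uniform distribution on $A$ symbols and its empirical distribution from $n$ samples. Here $(A,n)$ is $(\lfloor B\rfloor,M)$ or $(N,MT)$.

Each centered count $X$ has variance $\sigma^2\asymp n/A$ and satisfies $\mathbb EX^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbb E|X|\ge\sigma^2/\sqrt{3\sigma^2+1}$. The expected total variation distance is therefore $\frac A{2n}\mathbb E|X|\gtrsim\min\{1,\sqrt{A/n}\}$. ∎

## Appendix E. Analysis for the Applications

*Proof of Theorem 6.1.* Each execution has error at most $\alpha$ with probability at least $3/4$. Take the median of $O(\log(G/\delta))$ independent executions for each candidate. By Hoeffding's inequality and a union bound, all medians have error at most $\alpha$ with probability at least $1-\delta$. Return the cheapest candidate whose median is at most $\epsilon-\alpha$, if there is one. Both claims hold on this event. ∎

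*Proof of Theorem 6.2.* Let $\hat B$ be the maximum of $2$ and the norms $\|u_{W_m}\|_\infty$ of the first $\lfloor M/2\rfloor$ models. Then $\hat B\le B$. Among the remaining models, replace every posterior of norm greater than $\hat B$ by the constant $1$. Run Algorithm 1 on these models with bounds $0$ and $\hat B$.

Condition on the first group. The modified posteriors are i.i.d., so Theorem 4.1(a) bounds the expected error for their leakage by a constant times $r(\hat B,\lceil M/2\rceil)\lesssim r(B,M)$.

Let $\pi_1$ be the conditional probability of a replacement. Exchangeability gives $\mathbb E\pi_1\le1/(\lfloor M/2\rfloor+1)$. Replacement moves the averaged posterior by at most $\pi_1$ in total variation. By (1) and the triangle inequality, it moves the leakage by $\lesssim\sqrt{\pi_1}$. Finally, $\mathbb E\sqrt{\pi_1}\lesssim M^{-1/2}\le r(B,M)$. ∎

*Proof of Theorem 6.3.* The KL divergence is $\int\varphi(\theta)\,dq$, where $\varphi(x)=x\log x-x+1$. Take $k=\lfloor c_*\sqrt{M\log B}\rfloor$, which is at least $\sqrt B$ when $C$ is large. Use the estimator (2) with $\psi''=h$ and $\psi(1)=\psi'(1)=0$.

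The bound in (6) holds for $|\psi''-\varphi''|=|Q(x)|/x$. The integration in Lemma B.1 therefore bounds the bias by a constant times $\eta\asymp B/(M\log B)$.

Since $|h(x)|\le2/x$, we have $x\psi'(x)^2\le4x\log^2x\lesssim1+x\log^2B$ on $[0,B]$. By Lemma B.2, the terms with $j\ge2$ in $S_{v_1}$ sum to $\lesssim v_1^2\Gamma(v_1)$. Theorem 5.1 now gives
$$\operatorname{Var}\hat J_\psi\lesssim\frac{\log^2B}M+\frac{v_1^2\Gamma(v_1)}B\le\frac{\log^2B}M+\eta^2,$$
where we used $v_1\le\eta\Gamma(v_1)$ and $\Gamma(v_1)\le B^{1/4}$.

The mutual information equals $\mathbb E\int u_W\log u_W\,dq-\int\theta\log\theta\,dq$. The first term is the mean of an observed variable in $[0,\log B]$. Its sample mean has root mean square error at most $\log B/\sqrt M$.

For the lower bound, use the partition of Appendix C.3 with $\ell=0$. The mutual information is then the entropy of $P$, and the KL divergence is $\log A$ minus that entropy. Wu and Yang [8, Theorem 1] prove that, for $M\gtrsim A/\log A$, the minimax mean squared error for entropy on $A$ symbols is of order $(A/(M\log A))^2+(\log A)^2/M$. Taking $A=\lfloor B\rfloor$ completes the proof. ∎
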